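\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Hs}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spec}{sp}

\title{A characterization of generalized entropies\\ by analyticity and finitely many dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the entropy of the uniform distribution continues, as a function of the dimension $z$, to a sector in which it is bounded by $e^{\tau|\operatorname{Im}z|+o(|z|)}$. Let $\tau_k=\pi(1-\prod(1-1/p))$, the product being over the first $k$ primes. For $k\ge2$, we show that additivity with respect to the first $k$ prime-sided dice forces this entropy to be $c\log n$ if $\tau<\tau_{k-1}$, and admits other real-valued solutions if $\tau\ge\tau_k$. With a grouping axiom and a normalization, this characterizes the Shannon, Nath, R\'enyi and Havrda-Charv\'at-Tsallis entropies of rational distributions. The main step is a noncontinuation theorem for power series whose coefficients are additive or multiplicative at finitely many primes only.
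\end{abstract}

\section{Introduction}

The Shannon entropy and its generalizations due to R\'enyi \cite{Renyi} and Nath \cite{Nath} are additive on products of distributions, and the Havrda-Charv\'at-Tsallis entropy \cite{HC,Tsallis} is additive for a deformed addition. Their characterizations usually have two parts. One first finds the entropy $f(n)$ of the uniform distribution on $n$ points, that is, of a fair $n$-sided die. Strong additivity then gives the entropy of every rational distribution. The first part needs a regularity axiom, since the equation $f(mn)=f(m)+f(n)$ leaves the values at the primes free.

Earlier axiomatic systems obtain this regularity from maximality or continuity (see \cite{Leinster}). Nambiar et al.\ \cite{Nambiar} for the Shannon entropy, and Ili\'c and Stankovi\'c \cite{IS} for the generalized entropies, proposed that $f(n)$ should instead be an analytic function of $1/n$. The argument in \cite{IS} then finds $f$ from additivity with respect to a single die, the fair coin. However, it applies the identity theorem at the origin, where the logarithm is not analytic, and away from the origin every sequence has an analytic interpolation. Hence the axiom needs a growth condition. We call $f$ \emph{analytic of type $\tau$} if $f(n)=F(n)$ for large $n$, where $F$ is holomorphic in a sector around the positive axis and satisfies there
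\begin{equation}\label{type}
|F(z)|\le e^{\tau|\operatorname{Im}z|+o(|z|)}.
\end{equation}
Carlson's classical method, applied to $F(2z)-F(z)-f(2)$, stops at $\tau=\pi/2$. In this letter we ask how large $\tau$ can be, and how many dice are then needed.

For a set $\cP$ of primes, and for the set $\cP_k$ of the first $k$ primes, put
\[
\delta(\cP)=\prod_{p\in\cP}\Big(1-\frac1p\Big),\qquad \tau_k=\pi\big(1-\delta(\cP_k)\big).
\]
Thus $\tau_1=\pi/2$, $\tau_2=2\pi/3$, $\tau_3=11\pi/15$, and $\tau_k\to\pi$. For $k\ge2$ we prove that the dice in $\cP_k$ suffice if $\tau<\tau_{k-1}$, and do not suffice if $\tau\ge\tau_k$. So finitely many dice suffice for every $\tau<\pi$, and their number is determined to within one. The range $\tau_{k-1}\le\tau<\tau_k$ is left open. Entropies are real-valued throughout: neither continuity nor positivity is assumed, or claimed for the counterexamples.

The problem is one about the continuation of $\sum f(n)w^n$. The closest earlier results concern coefficients which are additive or multiplicative at \emph{all} primes. Petrushov \cite{Pet15,Pet17} proved noncontinuation for nonzero completely additive $f$ with $f(p)=o(\log p)$, and for related additive functions. Lucht \cite{Lucht} treated a large class of multiplicative functions. Multiplicative series that satisfy a linear differential or Mahler equation are classified in \cite{BBC,BS}, and rational or hypergeometric eigenfunctions of $f(n)\mapsto f(pn)$ are studied in \cite{GR,MRS}. Our Theorem \ref{main} needs only finitely many primes, assumes no such equation, and requires no bound beyond convergence in the unit disc. For every infinite set $\cP$ it gives the exact critical length $2\pi\delta(\cP)$ of an arc of continuation. It also removes the condition $f(p)=o(\log p)$ from \cite{Pet15}, with $c\log n$ as the only exception. We borrow from the theory of Mahler equations \cite{AB,SS} the idea of studying the dilates of a function over a field of rational functions in fractional powers.

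Section \ref{sec:an} contains two lemmas on analytic sequences. In section \ref{sec:hartley} we prove the main theorem and construct the counterexamples. They are applied to the Shannon entropy in section \ref{sec:shannon}, to the Nath and R\'enyi entropies in section \ref{sec:nath}, and to the Havrda-Charv\'at-Tsallis entropy in section \ref{sec:tsallis}.

\section{Analytic sequences}\label{sec:an}

We write $e(z)=e^{2\pi iz}$ and $z=x+iy$, and $\log$ denotes the binary logarithm. Intervals are compact, $|I|$ is the length of $I$, and $J_\eps=[-\eps,\eps]$. A \emph{sector} is a set $\{|\arg z|\le\vartheta,\ |z|\ge R\}$ with $0<\vartheta<\pi/2$ and $R\notin\Z$. Functions which agree on a sector are identified.

Let $\cE(I)$ be the space of functions which, in some sector, are holomorphic and satisfy
\[
|F(z)|\le e^{o(|z|)}\max_{\xi\in I}|e(\xi z)|.
\]
Condition (\ref{type}) says that $F\in\cE(J_{\tau/2\pi})$. We have $\cE(I)\cE(I')\subset\cE(I+I')$. If $F\in\cE(I)$, $\gamma>0$ and $\beta\in\C$, then $F(\gamma z+\beta)\in\cE(\gamma I)$. Let $\cT(I)\subset\cE(I)$ be the span of the functions $e(\xi z)$ with \emph{rational} frequencies $\xi\in I$. Let $\cE$ and $\cT$ be the unions of these spaces over all $I$, and let $K$ be the field of fractions of $\cT$.

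A function is \emph{negligible} if it is $O(e^{-c|z|})$ in some sector, for some $c>0$. We use the same word for exponential decay along the positive integers, or along those in a residue class.

For a sequence with $|f(n)|\le e^{o(n)}$, the function $\hat f(\zeta)=\sum f(n)e(-n\zeta)$ is holomorphic for $\operatorname{Im}\zeta<0$. The \emph{spectrum} $\spec f$ is the set of its real singular points. It is closed and $1$-periodic, and is empty exactly when $f$ is negligible. If $f_t(n)=f(mn+t)$ for $0\le t<m$, then, up to entire functions,
\[
\hat f(\zeta)=\sum_{t}e(-t\zeta)\hat f_t(m\zeta),\qquad
m\,e(-t\zeta)\hat f_t(m\zeta)=\sum_{j=0}^{m-1}e(tj/m)\hat f(\zeta+j/m).
\]
Consequently,
\begin{equation}\label{phases}
\bigcup_t\spec f_t=m\spec f+\Z.
\end{equation}

The following facts are classical and go back to Lindel\"of, Carlson and V.~Bernstein.

\begin{lemma}\label{classical}
Let $|I|<1$.
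\begin{enumerate}
\item[(i)] If $F\in\cE(I)$, the sequence $F(n)$ has its spectrum in $I+\Z$.
\item[(ii)] If $\spec f\subset\operatorname{int}I+\Z$, then $f(n)-F(n)$ is negligible for some $F\in\cE(I)$.
\item[(iii)] If $F\in\cE(I)$ and the sequence $F(n)$ is negligible, then $F$ is negligible.
\item[(iv)] If $F\in\cE$, $0\ne h\in\cT$ and $hF$ is negligible, then $F$ is negligible.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) Let $I-\zeta_0\subset(0,1)$. The integral of $F(z)e(-\zeta z)/(e(z)-1)$ over the boundary of the sector is holomorphic for $\zeta$ near $\zeta_0$. For $\operatorname{Im}\zeta<0$ it equals $\sum_{n>R}F(n)e(-n\zeta)$, by the residue theorem.

(ii) Let $I=[u,v]$. For small $\kappa>0$ and any $\eps>0$, we have $f(n)=\int\hat f(\zeta)e(n\zeta)\,d\zeta$ along the polygonal path with vertices $u+i\kappa$, $u-i\eps$, $v-i\eps$, $v+i\kappa$, $u+1+i\kappa$. The last segment gives a negligible sequence. With $z$ in place of $n$, the first three give an entire function $F$, independent of $\eps$, which is $O_\eps(e^{2\pi\eps x}\max_I|e(\xi z)|)$ for $x\ge0$.

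(iii) After multiplication by an exponential we may assume that $I\subset(0,1)$. For small $\kappa>0$, the function
\[
\frac{F(z)e^{\kappa z}}{e(z)-1}-\sum_{n>R}\frac{F(n)e^{\kappa n}}{2\pi i(z-n)}
\]
is holomorphic and of exponential type in the sector, and is bounded on its boundary. By the Phragm\'en-Lindel\"of principle it is bounded. Hence $F(z)=O(e^{-\kappa x+2\pi|y|})$, which is negligible.

(iv) Outside small disjoint discs of a fixed radius around the zeros of $h$, we have $|h(z)|\ge ce^{-C|y|}$. Inside the discs we use the maximum principle. \qed
\medskip

By (iv), the quotient of $\cE$ by the negligible functions is a torsion-free $\cT$-module. It therefore embeds in the $K$-vector space $V$ obtained by extending the scalars. For positive rational $\gamma$, the substitution $z\mapsto\gamma z$ acts on $K$ and on $V$.

A \emph{sampling relation} for $G_1,\dots,G_m\in\cE$ is a pair $(c,L)$, where $c\in\cT^m$ and $L$ is a residue class of integers, such that $\sum_ic_iG_i$ is negligible on $L$. The following lemma replaces analytic functions by periodic ones without changing their linear relations.

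\begin{lemma}\label{models}
Let $G_i\in\cE(I_i)$, $i=1,\dots,m$, span a subspace of dimension $r$ in $V$. Let finitely many sampling relations and $\eps>0$ be given. Then there are $K$-linearly independent vectors
\[
g^1,\dots,g^r\in\prod_{i=1}^m\cT(I_i+J_\eps)
\]
such that each $g^\nu$ satisfies all $K$-linear relations among the $G_i$, and $\sum_ic_ig^\nu_i=0$ on $L$ for each given $(c,L)$.
\end{lemma}

\noindent\textbf{Proof.} Choose a basis $c^1,\dots,c^{m-r}\in\cT^m$ of the $K$-linear relations. After substituting $z/q$ for $z$, with a large integer $q$, we may assume that the intervals $I_i+J_\eps$ and the frequencies of the $c^j$ lie in $(-1/4,1/4)$. Add the pairs $(c^j,\Z)$ to the sampling relations. A trigonometric polynomial with frequencies in $(-1/2,1/2)$ which vanishes on $\Z$ is zero. So it is now enough to satisfy the sampling relations.

Let $N>1/\eps$ be a common multiple of their moduli and of integer periods of their coefficients. Let $W$ be the complex vector space of their $N$-periodic solutions in $\prod\cT(I_i+J_\eps)$. Suppose that $a\in\C^m$ satisfies $\sum_ia_ig_i(1/2)=0$ for all $g\in W$. This functional is then a linear combination of the finitely many equations defining $W$. Put $w=e(z/N)$, $w_n=e(n/N)$ and $w_*=e(1/(2N))$, and let $j_i$ and $j_i'$ be the least and the greatest integers in $N(I_i+J_\eps)$. We obtain
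\begin{equation}\label{moments}
a_iw_*^j=\sum_{n\bmod N}\mu_i(n)w_n^j\qquad(j_i\le j\le j_i'),
\end{equation}
where $\mu(n)$ is a linear combination of the vectors $c(n)$ belonging to the relations $(c,L)$ with $n\in L$. Define
\[
B_i(z)=(w^N-1)(w-w_*)\left(\frac{a_i(w_*/w)^{j_i}}{1-w_*/w}-\sum_{n\bmod N}\frac{\mu_i(n)(w_n/w)^{j_i}}{1-w_n/w}\right).
\]
The last factor is $O(w^{1-j_i})$ at $w=0$ and, by (\ref{moments}), is $O(w^{-j_i'-1})$ at infinity. Hence $B_i$ is a Laurent polynomial in $w$ with exponents in $[1-j_i,N-j_i']$. Since $I_i\subset[j_i/N,j_i'/N]$, it follows that $\sum_iB_iG_i\in\cE([1/N,1])$.

At the integers, $B(n)=-N(w_n-w_*)\mu(n)$, so this sum is negligible there. By Lemma \ref{classical}(iii), $B$ is a $K$-linear relation among the $G_i$. Moreover, $B(1/2)=-2w_*a$.

Vectors in $\cT^m$ with linearly independent values at $1/2$ are independent over $K$. Therefore the possible vectors $a$ span a space of dimension at most $m-r$. So $W$ contains $r$ vectors with independent values at $1/2$, as required. \qed

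\section{Hartley entropy}\label{sec:hartley}

The Hartley entropy $\log n$ is the Shannon entropy of the uniform distribution on $n$ points. Its multiplicative counterparts are the powers $n^s$. For a set $\cP$ of at least two primes, put
\[
\delta^*(\cP)=\begin{cases}\delta(\cP\setminus\{\max\cP\}),&\text{if $\cP$ is finite},\\ \delta(\cP),&\text{if $\cP$ is infinite}.\end{cases}
\]
The following theorem characterizes the logarithm and the powers, up to a periodic sequence.

\begin{theorem}\label{main}
Let $\cP$ contain at least two primes. Let $\sum_{n\ge1}f(n)w^n$ converge for $|w|<1$ and continue analytically across an open arc of the unit circle of length greater than $2\pi\delta^*(\cP)$.
\begin{description}
\item[(a)] If $f(pn)=f(n)+b_p$ for all $p\in\cP$ and $n\ge1$, and the arc does not contain $1$, then $f(n)=c\log n+\psi(n)$.
\item[(b)] If $f(pn)=a_pf(n)$ with $a_p\ne0$ for all $p\in\cP$ and $n\ge1$, then $f(n)=n^s\psi(n)$.
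\end{description}
Here $c,s\in\C$ and $\psi$ is periodic.
\end{theorem}

The hypothesis gives the continuation of $\sum f(mn)w^n$ for products $m$ of primes in $\cP$. The singularities of the original series may cancel in this subseries. Steps 1--3 overcome this by passing from $m\Z$ to other residue classes, so that Furstenberg's theorem can be applied.
\medskip

\noindent\textbf{Proof.} Passing to a large finite subset, we may assume that $\cP$ has $k\ge2$ elements. Let $\cP'=\cP\setminus\{\max\cP\}$, and let $M$ and $M'$ be the sets of positive integers with all prime factors in $\cP$ and in $\cP'$. In both cases we can write $f(dn)=a_df(n)+b_d$ for $d\in M$, with $a_d\ne0$. Here $a_d=1$ in case (a), and $b_d=0$ in case (b).

Choose $I$ with $\spec f\subset\operatorname{int}I+\Z$ and $|I|<1-\delta(\cP')$, and with $0\in I$ in case (a). Let $F\in\cE(I)$ be given by Lemma \ref{classical}(ii). For $d\in M$,
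\begin{equation}\label{Fd}
F_d(z)=a_dF(z/d)+b_d\in\cE(I/d),\qquad F_d-F\ \text{ is negligible on }d\Z.
\end{equation}

\medskip\noindent\emph{Step 1. The functions $F_d$ with $d\in M$, $d\le X$, span a subspace of $V$ of dimension $r=O((\log X)^{k-2})$.}

Fix $\eta>0$ such that $I'=I+J_{2\eta}$ has length less than $1-\delta(\cP')$. Let $Q$ be the product of the primes in $\cP'$. Apply Lemma \ref{models} to these $F_d$ and the relations (\ref{Fd}), with $\eps=\eta/X$. Let $N$ be a common period of $g^1,\dots,g^r$ which is divisible by all the numbers $dQ$. Let $W$ be the space of $N$-periodic vectors $(g_d)$ with
\[
g_d\in\cT(I'/d),\qquad g_d=g_1\ \text{ on }d\Z.
\]
The vectors $e(jz/N)g^\nu$ with $0\le j\le\eta N/X$ belong to $W$ and are independent over $\C$. Hence $\dim W\ge r\eta N/X$.

Let $D=\{d\in M':X/Q<d\le X\}$. We claim that $g\in W$ vanishes if $g_d=0$ for all $d\in D$. A nonzero component $g_d$ has at most $N|I'|/d$ zeros in a period. Let $d\in M'$, $d\le X/Q$. By descending induction, $g_{dp}=0$ for all $p\in\cP'$. So $g_d$ vanishes on $\bigcup_{p\in\cP'}dp\Z$, which has $N(1-\delta(\cP'))/d$ points in a period, and therefore $g_d=0$. In particular $g_1=0$. Every remaining $g_d$ then vanishes on $d\Z$, and is zero.

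A component with $d\in D$ ranges over a space of dimension at most $N/d\le NQ/X$. Comparing the two bounds for $\dim W$, we get $r\le Q|D|/\eta$. Finally, $|D|=O((\log X)^{k-2})$, because the exponents of $k-2$ primes of $\cP'$ leave a bounded number of choices for the last one.

\medskip\noindent\emph{Step 2. For each $p\in\cP$ there is an integer $c_p\ge0$ such that, for every $\eps>0$, we can write}
\begin{equation}\label{expansion}
F=\sum_{i=1}^r\rho_iG_i\quad\text{in }V,\qquad G_i\in\cE(J_{\eps/r}),
\end{equation}
\emph{where the $G_i$ are independent over $K$, and the $\rho_i\in K$ have a common period $p^{c_p}N'$ with an integer $N'$ prime to $p$.}

Let $\Gamma$ be the multiplicative group generated by $\cP\setminus\{p\}$. It contains at least a constant times $(\log X)^{k-1}$ integers $d\le X$. By Step 1, the corresponding $F_d$ are dependent for large $X$. Solve a nontrivial relation for the term $F(z/d)$ with the least $d$, and substitute $dz$ for $z$. This shows that $F$ lies in the span of $1$ and the functions $F(\gamma z)$, $\gamma\in\Sigma$, for a finite set $\Sigma\subset\Gamma\cap(0,1)$.

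By iteration, $\Sigma$ can be replaced by the set of products of $j$ of its elements. There are at most $(j+1)^{|\Sigma|}$ such products, and they tend to zero exponentially in $j$. For large $j$, a basis chosen among $1$ and these dilates gives (\ref{expansion}).

It remains to control the periods. The skew Laurent polynomial ring $K*\Gamma$, which consists of the operators $G\mapsto\sum\rho_\gamma(z)G(\gamma z)$, is left Noetherian \cite[Theorem 1.4.5]{MR}. The relations
\[
\rho_0(z)+\sum_{\gamma\in\Gamma}\rho_\gamma(z)F(\gamma z)=0\quad\text{in }V
\]
form a submodule of the finitely generated module $K\oplus(K*\Gamma)$, so they are finitely generated. Choose $c_p$ such that all coefficients of the generators lie in the subfield $K_0\subset K$ of functions having an integer period not divisible by $p^{c_p+1}$. This choice does not depend on $\eps$.

The field $K_0$ is stable under $\Gamma$. Hence every relation is a $K$-linear combination of relations with coefficients in $K_0$. A $K_0$-linear projection of $K$ onto $K_0$, applied to the coefficients, therefore takes relations to relations. The coefficients in (\ref{expansion}) are unique, so they lie in $K_0$.

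\medskip\noindent\emph{Step 3. Translation of residue classes.}

For $m\in M$, call the class $t+m\Z$ \emph{good} if, for every $\eps>0$, there are $0\ne h\in\cT(J_\eps)$ and $H\in\cE(I/m+J_\eps)$ such that $hF-H$ is negligible on $t+m\Z$. By (\ref{Fd}), $m\Z$ is good. Let $p\in\cP$ and $m=p^vm'$ with $p\nmid m'$. We claim that if $t+m\Z$ is good, then so is $t+p^{c_p}m'+m\Z$.

Given $\eps$, take $h,H$ as above and take the expansion (\ref{expansion}). Apply Lemma \ref{models} to $(F,H,G_1,\dots,G_r)$ and the sampling relation between $F$ and $H$, with $\eps/r$ in place of $\eps$. The resulting vectors $(\phi^\nu,\chi^\nu,g_1^\nu,\dots,g_r^\nu)$ represent a basis of the dual of the span of these functions. Since the $G_i$ are independent, we can select $r$ of the vectors such that $\Delta=\det(g_i^\nu)\ne0$. This determinant and its cofactors $\Delta_{i\nu}$ belong to $\cT(J_{2\eps})$. From $\phi^\nu=\sum_i\rho_ig_i^\nu$ and Cramer's rule we get
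\[
\Delta\rho_i=\Phi_i,\qquad h\Phi_i=\Psi_i\ \text{ on }t+m\Z,
\]
where
\[
\Phi_i=\sum_\nu\Delta_{i\nu}\phi^\nu\in\cT,\qquad
\Psi_i=\sum_\nu\Delta_{i\nu}\chi^\nu\in\cT(I/m+J_{4\eps}).
\]

Choose $N''$ with $N'N''\equiv1\pmod{p^v}$, and put $T=p^{c_p}m'N'N''$. Then $T\equiv p^{c_p}m'\pmod m$, and $T$ is a period of every $\rho_i$. Write $\tilde A(z)=A(z-T)$. We have $\tilde\Delta\rho_i=\tilde\Phi_i$, so $\tilde\Delta F-\sum\tilde\Phi_iG_i$ is negligible by (\ref{expansion}). We also have $\tilde h\tilde\Phi_i=\tilde\Psi_i$ on $t+T+m\Z$. Hence
\[
\tilde h\tilde\Delta F-\sum_i\tilde\Psi_iG_i\quad\text{is negligible on }t+T+m\Z.
\]
Here $0\ne\tilde h\tilde\Delta\in\cT(J_{3\eps})$, and the sum lies in $\cE(I/m+J_{5\eps})$. This proves the claim.

Put $n_0=\prod_{p\in\cP}p^{c_p}$. For a modulus divisible by $n_0$, the greatest common divisor of the steps $p^{c_p}m'$, $p\in\cP$, is $n_0$. Therefore all classes $n_0t+n_0m\Z$ with $t\in\Z$ and $m\in M$ are good.

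\medskip\noindent\emph{Step 4. There is an integer $q\ge1$, with no prime factor in $\cP$, such that for every $\eps>0$ there are $0\ne h\in\cT(J_\eps)$ and $H_t\in\cE(J_\eps)$, $0\le t<q$, for which}
\begin{equation}\label{slow}
hf-H_t\ \text{ is negligible on }t+q\Z.
\end{equation}

Furstenberg's theorem \cite[Part IV]{Furstenberg} states that a proper closed subset of $\mathbb R/\Z$ which is mapped into itself by multiplication by each of two distinct primes is a finite set of rational points. Hence
\begin{equation}\label{Omega}
\{\xi: m\xi\in I+\Z\ \text{ for all }m\in M\}\subset q^{-1}\Z
\end{equation}
for some $q$. Let $\eps$ be small. By compactness, there are a finite set $M_0\subset M$ and $\eps'>0$ such that the conditions $m\xi\in I+J_{\eps'}+\Z$, $m\in M_0$, imply $\xi\in J_\eps+q^{-1}\Z$.

For each good class $n_0t+n_0m\Z$ with $m\in M_0$ and $0\le t<m$, take a multiplier with sufficiently small frequencies. Let $h\in\cT(J_\eps)$ be their product, and put $g(n)=h(n_0n)f(n_0n)$. By Lemma \ref{classical}(i), each sequence $g(mn+t)$ has its spectrum in $I+J_{\eps'}+\Z$. By (\ref{phases}), $\spec g\subset J_\eps+q^{-1}\Z$. By (\ref{phases}) again, each sequence $g(qn+t)$ has its spectrum in $J_{q\eps}+\Z$. Lemma \ref{classical}(ii) now shows that, on each class modulo $q$, the sequence $g$ differs negligibly from an element of $\cE(J_{2\eps})$.

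Since $f(n_0n)=a_{n_0}f(n)+b_{n_0}$ with $a_{n_0}\neq0$, and $\eps$ is arbitrary, (\ref{slow}) follows. If $q_0$ is the largest divisor of $q$ in $M$, substituting $q_0n$ for $n$ replaces $q$ by $q/q_0$ in the same way.

\medskip\noindent\emph{Step 5. The form of $f$.}

Let $u,v>1$ be powers of two distinct primes in $\cP$, with $u\equiv v\equiv1\pmod q$. Fix $\eps$ so small that $2q\eps(1+\max(u,v))<1$, and that some interval of length greater than $2\eps$ is disjoint from $(I+\Z)\cup q^{-1}\Z$. Take $h$ and $H=H_t$ from (\ref{slow}). The function
\[
h(z)H(uz)-h(uz)\big(a_uH(z)+b_uh(z)\big)\in\cE(J_{(u+1)\eps})
\]
is negligible on $t+q\Z$. It is therefore negligible, by Lemma \ref{classical}(iii) after the substitution $z\mapsto qz+t$.

For some $y_0>0$ we have $|h(z)|\ge ce^{-2\pi\eps y}$ whenever $y\ge y_0$. Put $Y=H/h$ and $L_u(w)=a_uw+b_u$. For small $\vartheta,\kappa>0$,
\[
Y(uz)=L_u(Y(z))+O(e^{-\kappa|z|})\qquad(y\ge y_0,\ 0<\arg z<\vartheta),
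\]
and the same holds for $v$. Hence $Y^*(z)=\lim_jL_u^{-j}(Y(u^jz))$ exists and is holomorphic for $0<\arg z<\vartheta$, and $Y-Y^*$ decays exponentially in the above region. The maps $L_u$ and $L_v$ commute, so
\[
Y^*(uz)=L_u(Y^*(z)),\qquad Y^*(vz)=L_v(Y^*(z)).
\]

The numbers $u^iv^j$, $i,j\in\Z$, are dense in $(0,\infty)$. In case (a), the function $z(Y^*)'$ is invariant under these dilations and is thus constant. So $Y^*=c\log z+\psi(t)$, where $c=b_u/\log u$. In case (b), either $Y^*=0$ or $z(Y^*)'/Y^*$ is a constant $s$ with $u^s=a_u$ and $v^s=a_v$. These two equations determine $s$, so $Y^*=\psi(t)z^s$ with $s$ independent of $t$. Extend $\psi$ with period $q$, and let $f^*(n)$ be $c\log n+\psi(n)$ or $n^s\psi(n)$, respectively.

The function $H-hY^*$ belongs to $\cE(J_\eps)$ and decays exponentially on the line $y=y_0$. By Lemma \ref{classical}(iii), applied to its translate by $iy_0$, it is negligible. Thus $h(f-f^*)$ is a negligible sequence. The spectrum of $f-f^*$ lies in $(I+\Z)\cup q^{-1}\Z$, and hence in $\operatorname{int}I''+\Z$ for some $I''$ with $|I''|<1-2\eps$. By Lemma \ref{classical}(ii)--(iv), $f-f^*$ is negligible. Finally,
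\[
(f-f^*)(n)=a_u^{-j}(f-f^*)(u^jn)\longrightarrow0\qquad(j\to\infty),
\]
so $f=f^*$, which proves the theorem. \qed
\medskip

The periodic sequence $\psi$ has the following property:
\begin{equation}\label{freq}
\text{its nonzero frequencies modulo $1$ lie in $\spec f$ and are permuted by each $p\in\cP$.}
\end{equation}
Indeed, $\psi(pn)$ is an invertible affine function of $\psi(n)$. So the least period of $\psi$ is prime to $p$, and multiplication by $p$ permutes its nonzero frequencies. They lie in $\spec f$ because $e(\xi n)n^s$ has spectrum exactly $\xi+\Z$ and $\log n$ has spectrum $\Z$, by Lemma \ref{classical}(i).

For the first $k$ primes, the periodic sequence disappears.

\begin{corollary}\label{dice}
Let $k\ge2$, and let $f$ be analytic of type $\tau<\tau_{k-1}$. If $f$ satisfies the equations in (a) or in (b) for $\cP=\cP_k$, then $f(n)=c\log n+f(1)$ or $f(n)=f(1)n^s$, respectively.
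\end{corollary}

\noindent\textbf{Proof.} By Lemma \ref{classical}(i), $\spec f\subset J_{\tau/2\pi}+\Z$, so Theorem \ref{main} applies. Suppose that $\psi$ has a nonzero frequency $\xi$. Let $\ell$ be the $(k+1)$-st prime, and let $\|\cdot\|$ denote the distance to $\Z$. By (\ref{freq}), we may multiply $\xi$ by any positive integer less than $\ell$.

Dirichlet's approximation theorem lets us arrange $0<\|\xi\|\le1/\ell$, and repeated doubling then gives $1/(2\ell)<\|\xi\|\le1/\ell$. Some multiple $j\xi$ with $1\le j<\ell$ now satisfies $\|j\xi\|\ge(1-1/\ell)/2$. This exceeds $\tau/2\pi$, since $\delta(\cP_{k-1})\ge\prod_{j=2}^{\ell}(1-1/j)=1/\ell$. The contradiction shows that $\psi$ is constant. \qed

\begin{corollary}
If $f$ is completely additive and is not a constant multiple of $\log n$, and $\sum f(n)w^n$ has radius of convergence $R>0$, then $|w|=R$ is a natural boundary.
\end{corollary}

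\noindent\textbf{Proof.} Since $f(p^j)=jf(p)$, we have $R\le1$. Let $R=1$. As $\delta(\cP_k)\to0$, continuation across any arc would make $f-c\log$ periodic and completely additive, and hence zero. Let $R<1$. For composite $n$ we have $|f(n)|\le\log n\cdot\max_{p\le n/2}|f(p)|$, so the composite terms converge for $|w|<\sqrt R$. The prime terms have exponents of density zero, and Fabry's gap theorem applies to them. \qed
\medskip

The following theorem shows that the conclusion of Theorem \ref{main} fails for an arc of length $2\pi\delta(\cP)$. In particular, that theorem is sharp for every infinite $\cP$.

\begin{theorem}\label{sharp}
Let $\cP$ be a nonempty set of primes with $\delta=\delta(\cP)>0$. The real sequences which are analytic of type $\pi(1-\delta)$, and satisfy $f(pn)=f(n)$ for all $p\in\cP$ and $n\ge1$, form an infinite-dimensional space. If $\cP$ has at least two elements, those of the form $c\log n+\psi(n)$ or $n^s\psi(n)$, with $\psi$ periodic, lie in a finite-dimensional subspace.
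\end{theorem}

\noindent\textbf{Proof.} Let $\Lambda$ be the set of positive integers with a prime factor in $\cP$. It has density $1-\delta$. For $m\in\Lambda$, let $m^\circ\le m/2$ be the largest divisor of $m$ outside $\Lambda$. The standard estimates for a separated sequence having a density \cite[Theorem XXXI]{Levinson} show that $S(z)=\prod_{m\in\Lambda}(1-z^2/m^2)$ satisfies
\[
|S(z)|\le e^{\pi(1-\delta)|y|+o(|z|)},\qquad|S'(m)|\ge e^{-o(m)}\quad(m\in\Lambda).
\]
By the maximum principle, the first bound also holds for $S(z)/(z-m)$, uniformly in $m$. Hence $S_m(z)=S(z)/((z-m)S'(m))$ satisfies $|S_m(n)|\le e^{\theta(n)+\theta(m)}$, with $\theta(n)=o(n)$.

Choose $n_1<n_2<\dots$ such that $\theta(n)\le2^{-j-1}n$ for $n\ge n_j$. Choose $\beta_j\in[0.8,1)$ such that $n^{\beta_j}\ge n/2$ for $n\le n_{j+1}$. The function $\omega(z)=\sum_{j\ge1}2^{-j}z^{\beta_j}$ is holomorphic and $o(|z|)$ for $x>0$. It increases on the positive axis, and
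\[
\theta(n)\le\omega(n)+O(1),\qquad\omega(n/2)\le0.6\,\omega(n),\qquad\omega(n)\ge n^{0.8}.
\]
On the Banach space of real sequences with norm $\sup_n|f(n)|n^{-\sigma}e^{-10\omega(n)}$, where $\sigma>0$, define
\[
(\mathcal Lf)(z)=\sum_{m\in\Lambda}f(m^\circ)\,S_m(z)\Big(\frac zm\Big)^\sigma e^{9\omega(z)-9\omega(m)}.
\]
This function satisfies (\ref{type}) with $\tau=\pi(1-\delta)$. Restricted to the integers, $\mathcal L$ has norm at most $C2^{-\sigma}\sum_me^{-2\omega(m)}$, with $C$ independent of $\sigma$. Fix $\sigma$ so that this is less than $1$.

For every real polynomial $A$, the equation $f=AS+\mathcal Lf$ then has a solution. It is analytic of the required type, and $f(m)=f(m^\circ)$ on $\Lambda$, so that $f(pn)=f(n)$. The linear map $A\mapsto f$ is injective, because $S$ is nonzero at infinitely many positive integers.

For the last assertion, invariance under two primes forces a sequence of either form to be periodic. By (\ref{freq}) and Furstenberg's theorem, as in (\ref{Omega}), its frequencies lie in a fixed finite set modulo $1$. \qed

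\begin{example}
For finite $\cP$, one cannot in general replace $\delta^*$ by $\delta$ in Theorem \ref{main}. Let $\cP=\{3,5\}$, $C(z)=2\cos(2\pi z/15)$ and $A=C^2+C$, and consider
\begin{equation}\label{35}
F(z)=A(z)F(z/3)+(1-A(z))F(z/5).
\end{equation}
We have $A(0)=6$, and $6\cdot3^{-j}-5^{1-j}$ equals $1$ for $j=1$ but for no $j\ge2$. So (\ref{35}) has a formal solution $F=z+\cdots$. It converges, because the right side is a contraction on bounded holomorphic functions in the unit disc which vanish to a high order at $0$. The equation extends $F$ to an entire function. Since $|A|$ and $|1-A|$ are at most $7e^{4\pi|y|/15}$, induction gives $F(z)=O(|z|^3e^{2\pi|y|/5})$ for $|z|\ge1$.

Now $A=1$ on $3\Z\setminus15\Z$ and $A=0$ on $5\Z\setminus15\Z$. Together with an induction for the multiples of $15$, this gives $F(3n)=F(5n)=F(n)$. The series $\sum F(n)w^n$ continues across an arc of length $6\pi/5$, whereas $2\pi\delta(\cP)=16\pi/15$.

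If $F(n)$ had one of the forms in Theorem \ref{main}, it would be periodic. It would then be constant by (\ref{freq}), since no nonzero orbit under multiplication by $3$ stays in $J_{1/5}+\Z$. Carlson's theorem would make $F$ constant, which it is not.
\end{example}

\section{Shannon entropy}\label{sec:shannon}

Let $\Delta_{\mathbb Q}$ be the set of distributions $P=(p_1,\dots,p_n)$, $n\ge1$, with positive rational entries, and let $U_n$ be the uniform distribution on $n$ points. For $P\in\Delta_{\mathbb Q}$ we write $p_i=m_i/m$, where $m$ is the \emph{least} common denominator. The Shannon entropy is $-\sum_ip_i\log p_i$. It is characterized by the following theorem.

\begin{theorem}\label{shannon}
Let $k\ge2$, and let $\Hs:\Delta_{\mathbb Q}\to\mathbb R$ satisfy $\Hs(U_2)=1$ and the following axioms.
\begin{description}
\item[SA1:] The sequence $\Hs(U_n)$ is analytic of type $\tau$.
\item[SA2:] $\Hs(U_{\ell n})=\Hs(U_\ell)+\Hs(U_n)$ for all $\ell\in\cP_k$ and $n\ge1$.
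\item[SA3:] $\Hs(U_m)=\Hs(P)+\sum_ip_i\Hs(U_{m_i})$ for all $P\in\Delta_{\mathbb Q}$.
\end{description}
If $\tau<\tau_{k-1}$, then $\Hs$ is the Shannon entropy. If $\tau\ge\tau_k$, there are other solutions. If SA2 is required for all primes, the Shannon entropy is the only solution exactly when $\tau<\pi$.
\end{theorem}

\noindent\textbf{Proof.} SA2 gives $\Hs(U_1)=0$. For $\tau<\tau_{k-1}$, Corollary \ref{dice} gives $\Hs(U_n)=\log n$, and SA3 gives $\Hs(P)=\log m-\sum p_i\log m_i=-\sum p_i\log p_i$.

For $\tau\ge\tau_k$, Theorem \ref{sharp} with $\cP=\cP_k$ provides a nonzero sequence $g$ with $g(1)=0$, and so $g(\ell)=0$ for $\ell\in\cP_k$. Put $\Hs(U_n)=\log n+g(n)$ and define $\Hs(P)$ by SA3. This is consistent for $P=U_n$, where $m=n$ and $m_i=1$.

If all primes are used, uniqueness for $\tau<\pi$ follows from $\tau_k\to\pi$. For $\tau\ge\pi$, take $\Hs(U_n)=f(n)=\log n+v_3(n)$, where $v_3(n)$ is the exponent of $3$ in $n$. This sequence is analytic of type $\pi$, since it is interpolated by
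\[
\sum_{n\ge1}f(n)\frac{z^2}{n^2}\,\frac{\sin\pi(z-n)}{\pi(z-n)}.
\]
This proves the theorem. \qed

\section{Nath entropy}\label{sec:nath}

Fix real parameters $\alpha>0$, $\alpha\ne1$ and $\lambda\ne0$, and let $p_i^{(\alpha)}=p_i^\alpha/\sum_jp_j^\alpha$ be the escort probabilities. The Nath entropy is $\lambda^{-1}\log\sum_ip_i^\alpha$, and for $\lambda=1-\alpha$ it is the R\'enyi entropy. In the following theorem, unlike in \cite{IS}, the quasi-linear mean and the normalization are prescribed.

\begin{theorem}
Let $k\ge2$, and let $\Hs:\Delta_{\mathbb Q}\to\mathbb R$ satisfy $\Hs(U_2)=(1-\alpha)/\lambda$ and the following axioms.
\begin{description}
\item[NA1:] The sequence $\Hs(U_n)$ is analytic of type $\tau$.
\item[NA2:] $\Hs(U_{\ell n})=\Hs(U_\ell)+\Hs(U_n)$ for all $\ell\in\cP_k$ and $n\ge1$.
\item[NA3:] $\Hs(U_m)=\Hs(P)+\lambda^{-1}\log\sum_ip_i^{(\alpha)}2^{\lambda\Hs(U_{m_i})}$ for all $P\in\Delta_{\mathbb Q}$.
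\end{description}
If $\tau<\tau_{k-1}$, then $\Hs$ is the Nath entropy. If $\tau\ge\tau_k$, there are other solutions.
\end{theorem}

\noindent\textbf{Proof.} For $\tau<\tau_{k-1}$, Corollary \ref{dice} gives $2^{\lambda\Hs(U_n)}=n^{1-\alpha}$. By NA3, $2^{\lambda\Hs(P)}$ equals
\begin{equation}\label{escort}
\frac{m^{1-\alpha}}{\sum_ip_i^{(\alpha)}m_i^{1-\alpha}}=\frac1{\sum_ip_i^{(\alpha)}p_i^{1-\alpha}}=\sum_ip_i^\alpha.
\end{equation}
For $\tau\ge\tau_k$, add to $\lambda^{-1}(1-\alpha)\log n$ the sequence $g$ from the proof of Theorem \ref{shannon}, and define $\Hs(P)$ by NA3. \qed

\section{Tsallis entropy}\label{sec:tsallis}

With $\alpha$ and $\lambda$ as before, the Havrda-Charv\'at-Tsallis entropy is $\lambda^{-1}(\sum_ip_i^\alpha-1)$. Let $a\oplus_\lambda b=a+b+\lambda ab$, which is a group law on $\mathbb R\setminus\{-1/\lambda\}$. The following theorem uses the multiplicative case of Theorem \ref{main}.

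\begin{theorem}
Let $k\ge2$, and let $\Hs:\Delta_{\mathbb Q}\to\mathbb R\setminus\{-1/\lambda\}$ satisfy $\Hs(U_2)=(2^{1-\alpha}-1)/\lambda$ and the following axioms.
\begin{description}
\item[TA1:] The sequence $\Hs(U_n)$ is analytic of type $\tau$.
\item[TA2:] $\Hs(U_{\ell n})=\Hs(U_\ell)\oplus_\lambda\Hs(U_n)$ for all $\ell\in\cP_k$ and $n\ge1$.
\item[TA3:] $\Hs(U_m)=\Hs(P)\oplus_\lambda\sum_ip_i^{(\alpha)}\Hs(U_{m_i})$ for all $P\in\Delta_{\mathbb Q}$.
\end{description}
If $\tau<\tau_{k-1}$, then $\Hs$ is the Havrda-Charv\'at-Tsallis entropy. If $\tau\ge\tau_k$, there are other solutions.
\end{theorem}

\noindent\textbf{Proof.} Put $f(n)=1+\lambda\Hs(U_n)\ne0$. The axioms TA2 and TA3 become
\[
f(\ell n)=f(\ell)f(n),\qquad f(m)=\big(1+\lambda\Hs(P)\big)\sum_ip_i^{(\alpha)}f(m_i),
\]
and in particular $f(1)=1$. For $\tau<\tau_{k-1}$, Corollary \ref{dice} gives $f(n)=n^s$. Since $f$ is real, so is $s$, and the normalization gives $s=1-\alpha$. By (\ref{escort}), $1+\lambda\Hs(P)=\sum_ip_i^\alpha$.

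For $\tau\ge\tau_k$, take $f(n)=n^{1-\alpha}(1+tg(n))$, with $g$ as in the proof of Theorem \ref{shannon}. For all but countably many real $t$, none of the numbers $f(m)$ and $\sum_ip_i^{(\alpha)}f(m_i)$ vanishes. For any such $t\ne0$, TA3 defines another solution, which proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{Renyi} A. R\'enyi, ``On measures of entropy and information,'' in \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pp.~547--561, 1961.
\bibitem{Nath} P. Nath, ``On the measures of errors in information,'' \emph{J. Math. Sci.}, vol.~3, pp.~1--16, 1968.
\bibitem{HC} J. Havrda and F. Charv\'at, ``Quantification method of classification processes,'' \emph{Kybernetika}, vol.~3, pp.~30--35, 1967.
\bibitem{Tsallis} C. Tsallis, ``Possible generalization of Boltzmann-Gibbs statistics,'' \emph{J. Stat. Phys.}, vol.~52, pp.~479--487, 1988.
\bibitem{Leinster} T. Leinster, \emph{Entropy and Diversity: The Axiomatic Approach}. Cambridge University Press, 2021.
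\bibitem{Nambiar} K. K. Nambiar, P. K. Varma and V. Saroch, ``An axiomatic definition of Shannon's entropy,'' \emph{Appl. Math. Lett.}, vol.~5, pp.~45--46, 1992.
\bibitem{IS} V. M. Ili\'c and M. S. Stankovi\'c, ``An axiomatic characterization of generalized entropies under analyticity condition,'' arXiv:1311.0324, 2013.
\bibitem{Pet15} O. Petrushov, ``On the behavior of power series with completely additive coefficients,'' \emph{Bull. Polish Acad. Sci. Math.}, vol.~63, pp.~217--225, 2015.
\bibitem{Pet17} O. Petrushov, ``On the behavior close to the unit circle of power series with additive coefficients,'' \emph{Acta Arith.}, vol.~180, pp.~319--332, 2017.
\bibitem{Lucht} L. Lucht, ``Power series with multiplicative coefficients,'' \emph{Math. Z.}, vol.~177, pp.~359--374, 1981.
\bibitem{BBC} J. P. Bell, N. Bruin and M. Coons, ``Transcendence of generating functions whose coefficients are multiplicative,'' \emph{Trans. Amer. Math. Soc.}, vol.~364, pp.~933--959, 2012.
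\bibitem{BS} J. Bell and D. Smertnig, ``Mahler series with multiplicative coefficient sequences,'' arXiv:2603.23456, 2026.
\bibitem{GR} J. B. Gil and S. Robins, ``Hecke operators on rational functions I,'' \emph{Forum Math.}, vol.~17, pp.~519--554, 2005.
\bibitem{MRS} V. H. Moll, S. Robins and K. Soodhalter, ``The action of Hecke operators on hypergeometric functions,'' arXiv:1005.2946, 2010.
\bibitem{AB} B. Adamczewski and J. P. Bell, ``A problem about Mahler functions,'' \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, vol.~17, pp.~1301--1355, 2017.
\bibitem{SS} R. Sch\"afke and M. F. Singer, ``Consistent systems of linear differential and difference equations,'' \emph{J. Eur. Math. Soc.}, vol.~21, pp.~2751--2792, 2019.
\bibitem{MR} J. C. McConnell and J. C. Robson, \emph{Noncommutative Noetherian Rings}. American Mathematical Society, 2001.
\bibitem{Furstenberg} H. Furstenberg, ``Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,'' \emph{Math. Systems Theory}, vol.~1, pp.~1--49, 1967.
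\bibitem{Levinson} N. Levinson, \emph{Gap and Density Theorems}. American Mathematical Society, 1940.
\end{thebibliography}

\end{document}
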